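\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathds{1}}
\newcommand{\supp}{\operatorname{supp}}

\title{Minimal time for the continuity equation with a localized control: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd is transported by a bounded Lipschitz vector field, which can be modified only in a bounded connected open set. Duprez, Morancey and Rossi found the minimal time to approximately steer one compactly supported density to another, when the first reaches this set forward in time and the second reaches it backward in time. Their lower bound concerns times larger than all entrance times, and assumes that the sets swept by the control region have negligible boundary.

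We give a short proof of their theorem, with one correction: approximate controllability was stated to fail at the minimal time itself, whereas it holds there whenever this time is positive. The proof uses no particle approximation. We write an explicit solution of a linear equation with a source, and then turn the source into a velocity. The target is approximated in $L^1$, and one assumption on the control set is removed.
\end{abstract}

\section{Introduction and main results}

A large crowd is commonly described by its density, which solves a continuity equation. When the agents can be influenced only in a fixed region, reshaping the crowd takes time, however strong the control is: mass has to drift into the region, and afterwards from the region to its destination.

Duprez, Morancey and Rossi proved approximate controllability of this model in large time in \cite{DMR19}, and computed the minimal time in \cite{DMR20}. Their proof, the only one we know of, first solves the problem for finitely many agents by an optimal assignment with non-crossing trajectories. It then cuts the two densities into cells of equal mass, compares the discrete and continuous minimal times up to a small discarded mass, and contracts each cell around an agent so that the cells stay disjoint. The purpose of this article is to reach the result for densities without any of these steps.

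Let $d\geqslant1$, let $\omega\subset\R^d$ be bounded, open and connected, and consider
\begin{equation}\label{eq:system}
\left\{\begin{array}{ll}
\partial_t\mu+\nabla\cdot((v+u)\mu)=0&\mbox{ in }\R^d\times(0,T),\\[2pt]
\mu(0)=\mu^0&\mbox{ in }\R^d.
\end{array}\right.
\end{equation}
The drift $v=v(x)$ is given and $u=u(x,t)$ is the control. We write $\Phi^w_t$ for the flow of a vector field $w$, and $\mu^1$ for the target. The two standing assumptions are those of \cite{DMR20}.

\begin{cond}[Geometric condition]\label{cond:geo}
Every $x\in\supp(\mu^0)$ satisfies $\Phi^v_t(x)\in\omega$ for some $t>0$, and every $x\in\supp(\mu^1)$ satisfies $\Phi^v_{-t}(x)\in\omega$ for some $t>0$.
\end{cond}

\begin{cond}[Carath\'eodory condition]\label{cond:cara}
The drift $v$ is bounded and Lipschitz. The control $u$ vanishes for $x\notin\omega$, and it is bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$. Such a control is called \emph{admissible}; the bounds may depend on the control.
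\end{cond}

System \eqref{eq:system} is \emph{approximately controllable} from $\mu^0$ to $\mu^1$ at time $T$ if $\mu^1$ is the weak limit of the final states $\mu_k(T)$ produced by some sequence of admissible controls.

The minimal time is expressed through the entrance times
$$t^0(x):=\inf\{t\geqslant0:\Phi^v_t(x)\in\omega\},\qquad t^1(x):=\inf\{t\geqslant0:\Phi^v_{-t}(x)\in\omega\}$$
and their distribution functions
$$\F(t):=\mu^0(\{t^0\leqslant t\}),\qquad \B(t):=\mu^1(\{t^1\leqslant t\}).$$
For $m\in[0,1]$, let $\F^{-1}(m):=\inf\{t\geqslant0:\F(t)\geqslant m\}$, and define $\B^{-1}$ in the same way. Set
$$S:=\sup_{m\in[0,1]}\{\F^{-1}(m)+\B^{-1}(1-m)\},\qquad S^*:=\max_{l=0,1}\ \sup_{\supp(\mu^l)}t^l.$$
Since $\omega$ is open, $t^0$ and $t^1$ are upper semicontinuous. For compactly supported measures, Condition \ref{cond:geo} thus gives $S\leqslant 2S^*<\infty$.

\begin{theorem}[Minimal time for approximate control]\label{th:main}
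Let $\omega$ be bounded, open and connected. Let $\mu^0,\mu^1$ be absolutely continuous probability measures with compact support, and assume Conditions \ref{cond:geo} and \ref{cond:cara}.
\begin{enumerate}
\item[(i)] Let $T\geqslant S$ and $T>0$. For each $\varepsilon>0$, there is an admissible control such that $\|\mu(T)-\mu^1\|_{L^1}\leqslant\varepsilon$. In particular, System \eqref{eq:system} is approximately controllable from $\mu^0$ to $\mu^1$ at time $T$.
\item[(ii)] Suppose that, for each $t>0$, the set $\omega^t:=\bigcup_{0<\tau<t}\Phi^v_\tau(\omega)$ has a Lebesgue negligible boundary. If $S^*<T<S$, then System \eqref{eq:system} is not approximately controllable from $\mu^0$ to $\mu^1$ at time $T$.
\end{enumerate}
\end{theorem}

This is the main theorem of \cite{DMR20} (Theorem 1.4 there), with two differences. First, Item (i) is stronger. In \cite{DMR20} the convergence is weak, $T>S$, and the sets $\{x:d(x,\omega^c)>r\}$ have to be connected for all small $r>0$. Second, Item (ii) is stated in \cite{DMR20} for $S^*<T\leqslant S$. \textbf{That statement is false at the endpoint $T=S$}, as Item (i) shows. Remark \ref{rmq:endpoint} gives a counterexample that can be checked by hand.

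The assumption on $\omega^t$ holds for instance when $\omega$ is a Lipschitz domain, see \cite[Cor.~14 and 17]{BCRV}. The results of \cite{DMR20} on finitely many agents are neither used nor reproved here. We also do not recover its numerical algorithm, since one of our steps uses the Hahn--Banach theorem.

The proof of Item (i) rests on the linear equation
\begin{equation}\label{eq:linear}
\partial_t\rho+\nabla\cdot(v\rho)=h,\qquad h=0\mbox{ outside }\omega.
\end{equation}
We show that System \eqref{eq:system} can approximately join the endpoints of any nonnegative solution of \eqref{eq:linear} with constant mass. By linearity, a suitable solution is obtained by adding three terms: the initial crowd, which is absorbed in $\omega$; the final crowd, which is emitted from $\omega$; and a reservoir in $\omega$, which holds the remaining mass. The inequality $T\geqslant S$ says that the reservoir is never overdrawn. The three terms are free to overlap, so there are no agents to match and no trajectories to keep apart.

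The tools are classical. Recovering a velocity as a flux divided by a density is Moser's device \cite{Moser}, and the linearity in density and flux underlies \cite{BB}. In control theory, this idea appears in \cite{KL,EKKB,Ela}. Mollification by a positive kernel is used as in \cite[Sec.~8.1]{AGS}, and the resulting error is handled by the commutator lemma of Friedrichs and DiPerna--Lions \cite{Fri,DL}. Bringing $\mu^0$ forward and $\mu^1$ backward into $\omega$ is already the strategy of \cite{DMR19}, and combining forward and backward damped evolutions is in the spirit of Russell \cite{Rus}. Kitsos and Manchester \cite{KM} recently stabilized continuity equations by a localized damping written as the divergence of a flux. Their feedback does not conserve mass, and they interpret it as an exchange with an external compartment. Finally, our proof of Item (ii) is a shortened form of the argument in \cite{DMR20}.

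Section \ref{sec:prelim} contains two standard estimates, with their proofs. Section \ref{sec:linear} passes from Equation \eqref{eq:linear} to System \eqref{eq:system}, and Section \ref{sec:time} proves Theorem \ref{th:main}.

\section{Flows and estimates for the continuity equation}\label{sec:prelim}

We identify absolutely continuous measures with their densities, and write $\|\cdot\|_1$ for the norm of $L^1(\R^d)$. Under Condition \ref{cond:cara}, the characteristics of $v+u$ are unique forward and backward in time, the maps $\Phi^{v+u}_t$ are bi-Lipschitz, and the solution of \eqref{eq:system} is the push-forward $\mu(t)=\Phi^{v+u}_t\#\mu^0$; see \emph{e.g.} \cite[Sec.~8.1]{AGS}. Push-forward by such a map is a linear isometry of $L^1(\R^d)$.

The first estimate bounds the effect of a residual in the equation. What matters for us is that it does not involve the Lipschitz constant of the vector field.

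\begin{lemma}\label{lem:stab}
Let $w$ be a bounded Lipschitz vector field and $\sigma$ a Lipschitz function on $\R^d\times[0,T]$, with $\sigma(0),\sigma(T)\in L^1(\R^d)$. Set $e:=\partial_t\sigma+\nabla\cdot(w\sigma)$. Then
$$\|\sigma(T)-\Phi^w_T\#\sigma(0)\|_1\leqslant\int_0^T\|e(t)\|_1\,dt.$$
\end{lemma}

\begin{proof}
Let $\varphi\in C^\infty_c(\R^d)$ with $|\varphi|\leqslant1$. The function $\xi(\cdot,t):=\varphi\circ\Phi^w_T\circ(\Phi^w_t)^{-1}$ is Lipschitz and compactly supported in $\R^d\times[0,T]$. It is constant along characteristics, so $\partial_t\xi+w\cdot\nabla\xi=0$ wherever it is differentiable. Hence $\partial_t(\xi\sigma)+\nabla\cdot(w\xi\sigma)=\xi e$ almost everywhere. Integrating, we get
$$\int\varphi\,\sigma(T)\,dx-\int(\varphi\circ\Phi^w_T)\,\sigma(0)\,dx=\int_0^T\!\!\int\xi e\,dx\,dt\leqslant\int_0^T\|e(t)\|_1\,dt.$$
It remains to take the supremum over $\varphi$.
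\end{proof}

The second estimate says that mollification almost commutes with the drift. Let $G$ be the standard Gaussian density on $\R^d$, and $G_\delta(x):=\delta^{-d}G(x/\delta)$.

\begin{lemma}[see \cite{Fri,DL}]\label{lem:comm}
Let $v$ be bounded and Lipschitz. For $f\in L^1(\R^d)$, set
$$R_\delta f:=\nabla\cdot\big(v\,(G_\delta*f)\big)-\nabla\cdot\big(G_\delta*(vf)\big).$$
Then $\|R_\delta f\|_1\leqslant C\|f\|_1$ with $C$ independent of $\delta$ and $f$, and $\|R_\delta f\|_1\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
For almost every $x$,
$$R_\delta f(x)=(\nabla\cdot v)(x)\,(G_\delta*f)(x)+\int(v(x)-v(y))\cdot\nabla G_\delta(x-y)f(y)\,dy.$$
This gives the bound, with $C=\|\nabla\cdot v\|_\infty+\operatorname{Lip}(v)\int|z||\nabla G(z)|\,dz$. If $f\in C^\infty_c(\R^d)$, both terms in the definition of $R_\delta f$ tend to $\nabla\cdot(vf)$ in $L^1$. The general case follows from the bound, by density.
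\end{proof}

\section{From a localized source to a localized velocity}\label{sec:linear}

In this section, we reduce the control of System \eqref{eq:system} to that of Equation \eqref{eq:linear}, understood in the following weak sense.

\begin{definition}
Let $\rho,h$ be measurable functions on $\R^d\times[0,T]$, with $\|\rho(t)\|_1$ and $\|h(t)\|_1$ bounded on $[0,T]$. We call $\rho$ a \textbf{solution with source $h$} if
\begin{equation}\label{eq:weak}
\int\varphi\,\rho(t)\,dx-\int\varphi\,\rho(0)\,dx=\int_0^t\!\!\int(\rho\,v\cdot\nabla\varphi+h\varphi)\,dx\,ds
\end{equation}
for all $t\in[0,T]$ and all bounded $\varphi\in C^1(\R^d)$ with bounded gradient.
\end{definition}

\begin{proposition}\label{prop:linear}
Let $v$ be bounded and Lipschitz, and $\omega$ bounded, open and connected. Let $\rho\geqslant0$ be a solution with a source $h$ that vanishes outside $\omega$, and assume that $\int\rho(t)\,dx$ is a positive constant. Then, for each $\varepsilon>0$, there is an admissible control $u$ such that
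$$\|\Phi^{v+u}_T\#\rho(0)-\rho(T)\|_1\leqslant\varepsilon.$$
\end{proposition}

\begin{proof}
\textbf{Step 1:} We replace the source by a flux. Let $Q:=\omega\times(0,T)$. We claim that there is $X\in C^\infty_c(Q;\R^d)$ with
\begin{equation}\label{eq:flux}
\|h+\nabla\cdot X\|_{L^1(Q)}\leqslant\varepsilon/2.
\end{equation}
By the Hahn--Banach theorem, it suffices to check that any $g\in L^\infty(Q)$ that annihilates all such divergences also annihilates $h$. Such a $g$ satisfies $\nabla_xg=0$ in the sense of distributions. As $\omega$ is connected, $g$ depends on $t$ only. Since the mass is constant, \eqref{eq:weak} with $\varphi=1$ gives $\int_\omega h(t)\,dx=0$ for almost every $t$. Hence $\int_Qgh=0$, as required.

\textbf{Step 2:} We replace the flux by a velocity. For $\delta>0$, define
$$\sigma(t):=G_\delta*\rho(t),\qquad u:=X/\sigma.$$
The function $\sigma$ is everywhere positive, and $\nabla\sigma$ is bounded. By \eqref{eq:weak} with $\varphi=G_\delta(x-\cdot)$, it is absolutely continuous in $t$, with the bounded derivative
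$$\partial_t\sigma=-\nabla\cdot\big(G_\delta*(v\rho)\big)+G_\delta*h.$$
Thus $\sigma$ is Lipschitz on $\R^d\times[0,T]$, and it has a positive minimum on the compact support of $X$. It follows that $u$ is Lipschitz with compact support in $Q$, hence admissible. Moreover,
$$\partial_t\sigma+\nabla\cdot((v+u)\sigma)=R_\delta\rho+(G_\delta*h-h)+(h+\nabla\cdot X).$$
Lemma \ref{lem:stab} and \eqref{eq:flux} now give
\begin{align*}
\|\Phi^{v+u}_T\#\rho(0)-\rho(T)\|_1\leqslant{}&\|\rho(0)-\sigma(0)\|_1+\|\sigma(T)-\rho(T)\|_1\\
&+\int_0^T\big(\|R_\delta\rho(t)\|_1+\|G_\delta*h(t)-h(t)\|_1\big)\,dt+\frac\varepsilon2.
\end{align*}
By Lemma \ref{lem:comm} and dominated convergence, the right-hand side tends to $\varepsilon/2$ as $\delta\to0$. We conclude by choosing $\delta$ small.
\end{proof}

\section{Minimal time for densities}\label{sec:time}

Throughout this section, the assumptions of Theorem \ref{th:main} are in force. We first rewrite the inequality $T\geqslant S$ as a balance of masses, and then prove the theorem.

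\subsection{Balance of masses}

As $\F$ and $\B$ are nondecreasing and right-continuous, for $t\geqslant0$ and $m\in[0,1]$ we have
\begin{equation}\label{eq:inverse}
t<\F^{-1}(m)\iff\F(t)<m,\qquad t<\B^{-1}(m)\iff\B(t)<m.
\end{equation}
We also note that, for $t>0$,
\begin{equation}\label{eq:noatom}
\mu^0(\{t^0\geqslant t\})=1-\F(t),\qquad\mu^1(\{t^1\geqslant t\})=1-\B(t).
\end{equation}
Indeed, the sets $\{t^0=s\}$ with $0<s<t$ form an uncountable disjoint family, so one of them is Lebesgue negligible. Its image under the Lipschitz map $\Phi^v_{s-t}$ contains $\{t^0=t\}$, which is therefore negligible too. The same argument applies to $t^1$, with $-v$ in place of $v$.

\begin{lemma}\label{lem:balance}
If $T\geqslant S$ and $T>0$, then for all $t\in[0,T]$
$$M(t):=\mu^0(\{t^0\geqslant t\})+\mu^1(\{t^1\geqslant T-t\})\leqslant1.$$
\end{lemma}

\begin{proof}
Taking $m=1$ and $m=0$ in the definition of $S$, we get $\F(T)=\B(T)=1$. Hence $M(0)=M(T)=1$ by \eqref{eq:noatom}. For $0<t<T$, we have $M(t)=2-\F(t)-\B(T-t)$. If $M(t)>1$, choose $m$ with $\F(t)<m<1-\B(T-t)$. By \eqref{eq:inverse}, $\F^{-1}(m)>t$ and $\B^{-1}(1-m)>T-t$, which contradicts $T\geqslant S$.
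\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}[Proof of \textbf{Item (i)}]
\textbf{Step 1:} We define the absorbed and the emitted crowds. For $k\in\mathbb N$ and $t\in[0,T]$, set
\begin{align*}
\alpha_k(x,t)&:=\exp\Big(-k\int_0^t\one_\omega(\Phi^v_s(x))\,ds\Big),&a_k(t)&:=\Phi^v_t\#\big(\alpha_k(\cdot,t)\mu^0\big),\\
\beta_k(x,t)&:=\exp\Big(-k\int_t^T\one_\omega(\Phi^v_{s-T}(x))\,ds\Big),&b_k(t)&:=\Phi^v_{t-T}\#\big(\beta_k(\cdot,t)\mu^1\big).
\end{align*}
Then $a_k(t)$ and $b_k(t)$ are nonnegative densities, with $a_k(0)=\mu^0$ and $b_k(T)=\mu^1$. For $\varphi$ as in \eqref{eq:weak} and each $x$, the function $t\mapsto\varphi(\Phi^v_t(x))\alpha_k(x,t)$ is Lipschitz, with derivative
$$(v\cdot\nabla\varphi-k\one_\omega\varphi)(\Phi^v_t(x))\,\alpha_k(x,t)$$
for almost every $t$. Integrating in time and against $\mu^0$, we see that $a_k$ is a solution with source $-k\one_\omega a_k$. In the same way, $b_k$ is a solution with source $k\one_\omega b_k$.

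\textbf{Step 2:} We bound their total mass, which is the Lipschitz function
$$M_k(t):=\int\alpha_k(x,t)\,d\mu^0(x)+\int\beta_k(x,t)\,d\mu^1(x).$$
Since $\omega$ is open, the integral in the definition of $\alpha_k(x,t)$ is positive exactly when $t^0(x)<t$. The one in $\beta_k(x,t)$ is positive exactly when $t^1(x)<T-t$. Hence $M_k(t)$ decreases to $M(t)$ as $k\to\infty$. By Lemma \ref{lem:balance}, the continuous functions $\max\{M_k,1\}$ decrease to $1$ on $[0,T]$, and by Dini's theorem they do so uniformly. As $M_k(0)\geqslant1$, we obtain
$$c_k:=\max_{[0,T]}M_k\geqslant1,\qquad c_k\xrightarrow[k\to\infty]{}1.$$

\textbf{Step 3:} We add the reservoir. Fix a probability density $\theta\in C^\infty_c(\omega)$ and set
$$\rho_k(t):=a_k(t)+b_k(t)+(c_k-M_k(t))\,\theta.$$
This function is nonnegative and has constant mass $c_k$. It is a solution with source
$$k\one_\omega(b_k-a_k)-M_k'\,\theta+(c_k-M_k)\nabla\cdot(v\theta),$$
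which vanishes outside $\omega$. Since $\rho_k(0)\geqslant\mu^0$ and $\rho_k(T)\geqslant\mu^1$, comparing masses gives
$$\|\rho_k(0)-\mu^0\|_1=\|\rho_k(T)-\mu^1\|_1=c_k-1.$$
Proposition \ref{prop:linear}, applied to $\rho_k$ and $\varepsilon/2$, therefore provides an admissible control $u$ with
\begin{equation}\label{eq:upper}
\|\Phi^{v+u}_T\#\mu^0-\mu^1\|_1\leqslant2(c_k-1)+\varepsilon/2.
\end{equation}
For large $k$, this is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of \textbf{Item (ii)}]
\textbf{Step 1:} We show that mass which enters $\omega$ late cannot be far downstream at time $T$. Precisely, for $T>S^*$, $0<t<T$ and any admissible control,
\begin{equation}\label{eq:lower}
\mu(T)(E)\geqslant1-\F(t),\qquad\mbox{where }E:=\{t^1\leqslant T-t\}.
\end{equation}
Let $x\in\supp(\mu^0)$ with $t^0(x)>t$, and let $y(s):=\Phi^{v+u}_s(x)$. It is enough to prove that $y(T)\in E$. On $[0,t]$, the curve $s\mapsto\Phi^v_s(x)$ avoids $\omega$. It is thus a characteristic of $v+u$ there, and coincides with $y$ by uniqueness. If $y(T)\notin E$, the same holds on $[t,T]$ for the curve $s\mapsto\Phi^v_{s-T}(y(T))$. Then $y$ avoids $\omega$ on all of $[0,T]$, so that $y(s)=\Phi^v_s(x)$ and $t^0(x)\geqslant T$. This contradicts $T>S^*$.

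\textbf{Step 2:} We compare \eqref{eq:lower} with the target. As $T<S$, there is $m$ with $\F^{-1}(m)+\B^{-1}(1-m)>T$. Both terms are at most $S^*<T$, so we can choose $t$ with
$$0<T-\B^{-1}(1-m)<t<\F^{-1}(m)<T.$$
By \eqref{eq:inverse}, $\B(T-t)<1-m<1-\F(t)$.

Let $K$ be the closure of $\omega^{T-t}$. Clearly $\omega^{T-t}\subset E$. Also $E\subset K$ by continuity of the flow, because each $z\in E$ lies in $\Phi^v_\tau(\overline\omega)$ with $\tau=t^1(z)\in[0,T-t]$. Thus $K\setminus E$ is contained in the boundary of $\omega^{T-t}$, which is negligible. For every admissible control, we get
$$\mu^1(K)=\mu^1(E)=\B(T-t)<1-\F(t)\leqslant\mu(T)(K).$$
Since $K$ is closed, any weak limit of final states gives it a mass at least $1-\F(t)$. Hence $\mu^1$ is not such a limit.
\end{proof}

\begin{remark}\label{rmq:endpoint}
The following example shows, independently of the above, that $T=S$ cannot be included in Item (ii). Take
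$$d=1,\qquad v=1,\qquad\omega=(0,1),\qquad\mu^0=\one_{(-2,-1)},\qquad\mu^1=\one_{(2,3)}.$$
Here $\F^{-1}(m)=\B^{-1}(m)=1+m$ for $m\in(0,1]$, so $S^*=2$ and $S=3$. The sets $\omega^t=(0,1+t)$ have negligible boundary. With the admissible control $u_k(x):=k\,d(x,\omega^c)$, $k\geqslant1$, each agent crosses $\omega$ in time $\tau_k=\frac2k\log(1+\frac k2)<1$. The agent starting at $x\in(-2,-1)$ is then at $x+4-\tau_k$ at time $3$. Hence $\mu_k(3)=\one_{(2-\tau_k,3-\tau_k)}$, which tends to $\mu^1$ in $L^1$.

The argument in \cite{DMR20} starts by choosing $m$ with $T<\F^{-1}(m)+\B^{-1}(1-m)$, and no such $m$ exists when $T=S$. The formula for the minimal time is not affected.
\end{remark}

\end{document}
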